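\documentclass[aps,prx,reprint,amsmath,amssymb,nofootinbib]{revtex4-2}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\one}{\mathds{1}}
\newcommand{\rr}{\,\|\,}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ketbra}[1]{{\ket{#1}\!\bra{#1}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Universality of Holevo Barycenters at Finite Block Length,\\ up to a Maximally Mixed Ancilla}
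\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
All ensembles that attain the Holevo capacity of a quantum channel share one average output, the Holevo barycenter. Chakraborty, Mancini, Rossetti and Winter recently found a channel whose two-use barycenter is not the tensor square of its one-use barycenter. This raises the question of which relations between barycenters do hold in general.
We determine them completely, for finitely many uses and up to a maximally mixed ancilla. Given states $\omega_1,\ldots,\omega_n$ on $1,\ldots,n$ copies of a finite-dimensional system, there is a finite-dimensional channel whose $k$-use barycenter is exactly $\omega_k$ tensored with a maximally mixed state, for every $k\leq n$, if and only if each $\omega_k$ is permutation invariant and has the same support as $\omega_1^{\otimes k}$. The analogous statement holds for products of different channels. In particular, barycenters can be highly entangled, multiplicativity can fail for the first time at any block length, and finitely many deviations from additivity of their entropy can be prescribed freely. The characterization becomes false if the ancilla is removed or if infinitely many block lengths are prescribed.
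\end{abstract}


\maketitle

\section{Introduction}
\label{sec:intro}
The Holevo capacity $\chi(\NN)$ of a quantum channel $\NN$ is the best rate of classical communication with unentangled codewords~\cite{SW97,Holevo98}. Entanglement between channel uses can improve this rate, as follows from the work of Shor~\cite{Shor04} and Hastings~\cite{Hastings09}. The improvement is now known to be unbounded already for two uses, by the random construction of Wang~\cite{Wang26} and the explicit ones of Refs.~\cite{SG26,ZCW26}.

Less is known about the optimizers. Every optimal ensemble has the same average output $\Omega(\NN)$~\cite{SW01}, called the \textit{Holevo barycenter}, and this state is multiplicative under tensor products whenever $\chi$ is additive~\cite{Shirokov06}. Chakraborty, Mancini, Rossetti and Winter~\cite{CMRW26} proved that $\Omega(\NN\otimes\NN)\neq\Omega(\NN)\otimes\Omega(\NN)$ for some channels, and that the entropies of these two states can be ordered either way. Their channels are direct sums~\cite{FW07}, in which non-additivity changes the weights of the blocks while the state in each block stays a product. The resulting barycenters are therefore separable, however large the additivity violation that is fed in. In a complementary direction, Das~\cite{Das26} showed that the average outputs of capacity-approaching ensembles have a universal form on sampled positions as the block length grows. These results leave open how the barycenters at given finite block lengths constrain one another.

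In this paper, we show that up to a maximally mixed ancilla the only constraints are symmetry and support. Fix $n$, and for $k\leq n$ let $\omega_k$ be a permutation-invariant state on $B^{\otimes k}$ with the same support as $\omega_1^{\otimes k}$. We construct a single finite-dimensional channel with output $B\otimes C$ such that
\begin{equation*}
 \Omega(\NN^{\otimes k})=\omega_k\otimes\pi_C^{\otimes k},\qquad k=1,\ldots,n,
\end{equation*}
where $\pi_C$ is maximally mixed. Theorem~\ref{thm:main} does the same for all products of at most $n$ channels from a finite list. The ancilla has no effect on multiplicativity, on entanglement, or on the difference between the entropies of $\Omega(\NN^{\otimes k})$ and $\Omega(\NN)^{\otimes k}$. Both theorems of Ref.~\cite{CMRW26} are thus special cases with $n=2$, and Theorem~\ref{thm:cons} gives much stronger forms of them.

The construction builds on Shor's channel extension~\cite{Shor04,HS04}, in which a channel occasionally measures its input and rewards one outcome with many noiseless bits. Here the reward is paid when \textit{two different uses} obtain the same outcome. It is supplied by the non-additive free-group channels of Refs.~\cite{ZZCW26,SG26,ZCW26}. With the Feynman--Kitaev clock~\cite{KSV02}, we design measurements whose outcomes coincide most often when the sender transmits approximately the desired state. Brouwer's fixed-point theorem then removes the approximation error.

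\section{The Holevo Barycenter and the Realization Problem}
\label{sec:problem}
All channels have finite-dimensional input and output, and logarithms are binary. We write $H$ for the von Neumann entropy, $D$ for the relative entropy, $\|\cdot\|$ for the operator norm, and $\pi$ for the maximally mixed state of the system at hand. An ensemble $\EE=\{p_i,\rho_i\}$ with average $\bar\rho$ has Holevo information
\begin{equation*}
 \chi(\EE,\NN)\equiv H(\NN(\bar\rho))-\sum_ip_iH(\NN(\rho_i)),
\end{equation*}
and $\chi(\NN)$ is the maximum over $\EE$. Donald's identity states that, for any state $\sigma$,
\begin{equation}
 \sum_ip_iD(\NN(\rho_i)\rr\sigma)=\chi(\EE,\NN)+D(\NN(\bar\rho)\rr\sigma).
 \label{eq:donald}
\end{equation}
Schumacher and Westmoreland~\cite{SW01} showed that the unique optimal average output $\Omega(\NN)$ satisfies
\begin{equation}
 D(\NN(\rho)\rr\Omega(\NN))\leq\chi(\NN)\quad\text{for every input }\rho.
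 \label{eq:radius}
\end{equation}

We will use that \textit{$\Omega(\NN)$ is continuous in $\NN$} when the input and output spaces are fixed. To see this, let $t>0$. If $\NN'$ is close enough to $\NN$, uniform continuity of the entropy gives $|\chi(\EE,\NN)-\chi(\EE,\NN')|\leq t$ for all $\EE$. An optimal ensemble for $\NN'$, with average $\bar\rho$, is then within $2t$ of optimal for $\NN$. By Eqs.~\eqref{eq:donald} and~\eqref{eq:radius}, $D(\NN(\bar\rho)\rr\Omega(\NN))\leq2t$. Since $\Omega(\NN')=\NN'(\bar\rho)$ is close to $\NN(\bar\rho)$, Pinsker's inequality gives the claim.

Fix $s\geq1$, $n\geq2$ and finite-dimensional Hilbert spaces $B_1,\ldots,B_s$. A \textit{word} is a sequence $w=(w_1,\ldots,w_k)$ of letters in $\{1,\ldots,s\}$, of length $|w|=k$ between $1$ and $n$. We set $B_w\equiv\bigotimes_iB_{w_i}$, and use the same convention for other spaces and channels indexed by letters. Thus $\NN_w=\bigotimes_i\NN_{w_i}$. A family of states $\omega_w$ on $B_w$, one for each word, is called \textit{admissible} if
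\begin{itemize}
\item[(A1)] applying any permutation to the positions of $w$ applies the same permutation to the tensor factors of $\omega_w$;
\item[(A2)] $\supp\omega_w=\bigotimes_i\supp\omega_{w_i}$ for every $w$.
\end{itemize}
For $s=1$, these are the two conditions in the Introduction.

The barycenters $\Omega(\NN_w)$ of any channels $\NN_1,\ldots,\NN_s$ form an admissible family. Property (A1) follows from uniqueness. For (A2), note that $\Omega(\NN)$ is an output of $\NN$ and, by Eq.~\eqref{eq:radius}, its support contains that of every output. Hence $\supp\Omega(\NN)=\supp\NN(\one)$, and $\NN(\one)$ is multiplicative. The \textit{realization problem} asks for a converse. The next two sections provide the tools for it.

\section{Channels that Reward Equal Labels}
\label{sec:reward}
For a channel $\TT$, let
\begin{equation*}
 \Delta(\TT)\equiv\max_\rho D(\TT(\rho)\rr\pi),
\end{equation*}
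which is the logarithm of the output dimension minus the minimum output entropy. We need many channels, each of which has large $\Delta$ when paired with itself but not when paired with another one. The individual channels and their Bell-state estimate come from Refs.~\cite{ZZCW26,SG26,ZCW26}, and the purity argument is that of Collins~\cite{Collins18} and Collins and Youn~\cite{CY22}. We give a full proof because we also need to control the mixed products.

\begin{lem}
\label{lem:reward}
Let $K\geq2$ be an integer and $d=(4K)^K$. There are a number $R\geq K/2$ and an infinite sequence of channels $\TT_1,\TT_2,\ldots$ with output $\CC^d$ such that, for all $e\neq e'$,
\begin{gather*}
 \Delta(\TT_e)\leq70,\qquad\Delta(\TT_e\otimes\TT_{e'})\leq140,\\
 R\leq\Delta(\TT_e\otimes\TT_e)\leq R+1.
\end{gather*}
\end{lem}

\begin{proof}
Let $\FF_K$ be the free group on $K$ generators, $|g|$ the reduced length, and $\lambda$ the left regular representation. We use two published results. Haagerup's inequality~\cite[Lemma~1.4]{Haagerup79} states that, for scalars $a_g$,
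\begin{equation*}
 \Bigl\|\sum_{|g|=\ell}a_g\lambda(g)\Bigr\|\leq(\ell+1)\Bigl(\sum_g|a_g|^2\Bigr)^{1/2}.
\end{equation*}
Collins and Male~\cite[Theorem~1.5]{CM14} proved that, if the representation $\varphi^{(N)}$ sends the generators to independent Haar orthogonal $N\times N$ matrices, then almost surely $\|\varphi^{(N)}(f)\|\to\|\lambda(f)\|$ for every $f$ in the group algebra.

Such a sequence defines a $*$-homomorphism from the reduced $C^*$-algebra of $\FF_K$ into $\prod_NM_N/\bigoplus_NM_N$, which is automatically completely contractive. For finitely many matrices $X_g$ of a fixed size, therefore,
\begin{align*}
 \limsup_N\Bigl\|\sum_g\varphi^{(N)}(g)\otimes X_g\Bigr\|
 &\leq\Bigl\|\sum_g\lambda(g)\otimes X_g\Bigr\|\\
 &\leq\Bigl\|\sum_g\|X_g\|\,\lambda(g)\Bigr\|.
\end{align*}
The second step is the triangle inequality in each coordinate of a vector-valued function on $\FF_K$. The norms on the left are Lipschitz in $(X_g)$ uniformly in $N$, so the asymptotic bound is uniform on compact sets. Consequently, for every $N_0$ there is a finite-dimensional real orthogonal representation $\varphi$ with
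\begin{equation}
 \Bigl\|\sum_{|g|=\ell}\varphi(g)\otimes X_g\Bigr\|\leq(\ell+2)\Bigl(\sum_g\|X_g\|^2\Bigr)^{1/2}
 \label{eq:haagerup}
\end{equation}
for $\ell=1,2$ and all matrices $X_g$ of a common size at most $N_0$. Choose such representations $\varphi_1,\varphi_2,\ldots$ recursively, taking $N_0=\prod_{i<j}\dim\varphi_i$ for $\varphi_j$.

Let $\Sigma\subset\FF_K\times\FF_K$ consist of the $m=4K$ elements $(g,1)$ and $(1,g)$ with $|g|=1$. For $j\geq1$, write $O_{(g,h)}=\varphi_{2j}(g)\otimes\varphi_{2j-1}(h)$ and define the channel
\begin{equation*}
 \Lambda_j(\rho)\equiv\frac1m\sum_{x,y\in\Sigma}\Tr(O_x\rho O_y^\dagger)\,\ket{x}\!\bra{y}.
\end{equation*}
Its adjoint maps $\ket{x}\!\bra{y}$ to $O_x^\dagger O_y/m$. For matrices $X_{xy}$ of size at most $\prod_{i\leq2j-2}\dim\varphi_i$, we claim that
\begin{equation}
 \Bigl\|\sum_{x,y}O_x^\dagger O_y\otimes X_{xy}\Bigr\|^2\leq(m+194)\sum_{x,y}\|X_{xy}\|^2.
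 \label{eq:layer}
\end{equation}
Split the pairs $(x,y)$ into five classes, and bound the sum over each class by a constant times $(\sum\|X_{xy}\|^2)^{1/2}$, summed over that class. For $x=y$ the constant is $\sqrt m$. In the two classes where $x\neq y$ lie in the same factor, the elements $x^{-1}y$ are distinct and have length two, so Eq.~\eqref{eq:haagerup} gives $4$. In the two classes where they lie in different factors, Eq.~\eqref{eq:haagerup} with $\ell=1$, applied to $\varphi_{2j}$ and then to $\varphi_{2j-1}$, gives $9$. The Cauchy--Schwarz inequality yields Eq.~\eqref{eq:layer}, as $2\cdot4^2+2\cdot9^2=194$.

Let $\Lambda$ be a tensor product of $r$ channels $\Lambda_j$ with distinct indices. Applying Eq.~\eqref{eq:layer} to the factor of largest index and inducting on $r$, we obtain
\begin{equation*}
 \|\Lambda^*(X)\|\leq(m+194)^{r/2}m^{-r}\|X\|_2,
\end{equation*}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Any output $\sigma$ satisfies $\Tr\sigma^2\leq\|\Lambda^*(\sigma)\|$, and hence $\Tr\sigma^2\leq(m+194)^rm^{-2r}$. Since $H(\sigma)\geq-\log\Tr\sigma^2$,
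\begin{equation}
 \Delta(\Lambda)\leq r\log(1+194/m)\leq70\,r/K.
 \label{eq:distinct}
\end{equation}

Now feed $\Lambda_j\otimes\Lambda_j$ with the standard maximally entangled vector $\ket\Phi$. The output has the same entropy as the environment, which is the uniform mixture of the $m^2$ vectors $(O_x\otimes O_y)\ket\Phi=(O_{xy^{-1}}\otimes\one)\ket\Phi$. For half of the pairs, $x$ and $y$ lie in different factors. In that case, the distinct pairs $(x,y)$ and $(y^{-1},x^{-1})$ give the same vector. The entropy is thus at most $2\log m-1/2$, so $\Delta(\Lambda_j\otimes\Lambda_j)\geq1/2$.

Set $\TT_e=\Lambda_{(e-1)K+1}\otimes\cdots\otimes\Lambda_{eK}$. Equation~\eqref{eq:distinct} gives the first two bounds, and $K/2\leq\Delta(\TT_e\otimes\TT_e)\leq2\log d$. Infinitely many of these values lie in one interval $[R,R+1]$ with $R\geq K/2$, and we pass to that subsequence.
\end{proof}

\section{Selecting States by Pairwise Coincidences}
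\label{sec:select}
The reward in Lemma~\ref{lem:reward} involves two channel uses, whereas we want to select a state of $k$ uses. A weighted version of the Feynman--Kitaev history state~\cite{KSV02} bridges this difference.

\begin{lem}
\label{lem:clock}
Let $w$ be a word of length $k\geq2$, and let $0<\eps<1$. There are spaces $Q_1,\ldots,Q_k$, with $B_{w_j}$ a tensor factor of $Q_j$, and a constant $\gamma>0$ with the following property. For every state $\nu$ on $B_w$ there are operators $G_j(\nu)\geq0$ on $Q_1\otimes Q_j$, $2\leq j\leq k$, depending continuously on $\nu$, and a unit vector $\ket{\eta_\nu}$ in the kernel of $G(\nu)\equiv\sum_jG_j(\nu)$, such that
\begin{equation*}
 G(\nu)\geq\gamma\,(\one-\ketbra{\eta_\nu}),
\end{equation*}
and the marginal of $\ket{\eta_\nu}$ on $B_w$ is within $\eps$ of $\nu$ in trace norm.
\end{lem}

\begin{proof}
Let $Q_j=B_{w_j}$ for $j\geq2$, with a fixed unit vector $\ket0$. Let $Q_1$ consist of a clock with basis $\ket1,\ldots,\ket k$ and a memory. The memory comprises $B_{w_1}$, a spare copy of each of $Q_2,\ldots,Q_k$, and a purifying copy of $B_w$. It can hold the purification $\ket{\psi_\nu}=\sum_i\sqrt\nu\ket i\otimes\ket i$, which is continuous in $\nu$. Let $U_j$ swap $Q_j$ with its spare copy. Choose positive probabilities $q_1,\ldots,q_k$ with $q_k=1-\eps/2$, and set
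\begin{align*}
 A_j&=\sqrt{q_j}\,\bra{j-1}\otimes U_j-\sqrt{q_{j-1}}\,\bra j\otimes\one,\\
 G_j(\nu)&=A_j^\dagger A_j+\ketbra1\otimes\bigl(\one-\ketbra{\psi_\nu}\otimes\ketbra0_{Q_j}\bigr).
\end{align*}
A vector $\sum_t\sqrt{q_t}\ket t\ket{\xi_t}$ is annihilated by all $G_j(\nu)$ exactly when $\ket{\xi_1}$ is a multiple of $\ket{\psi_\nu}\ket{0\cdots0}$ and $\ket{\xi_j}=U_j\ket{\xi_{j-1}}$ for $j\geq2$. The kernel of $G(\nu)$ is therefore spanned by one unit vector $\ket{\eta_\nu}$. Its marginal on $B_w$ is a mixture containing $\nu$ with weight $q_k$, and so is within $2(1-q_k)=\eps$ of $\nu$. Finally, the second smallest eigenvalue of $G(\nu)$ is positive and continuous on the compact set of states $\nu$. We take $\gamma$ to be its minimum.
\end{proof}

The uses of a channel are identical, and none of them knows the block length. One fixed measurement per letter must therefore serve all words and all positions at once.

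Let $\WW$ be the set of non-decreasing words. Let $\XX$ be the compact convex set of families $\nu=(\nu_u)_{u\in\WW}$, where $\nu_u$ is a state on $B_u$ that is invariant under all permutations of positions that fix the word $u$. Superscripts in parentheses will indicate the position on which an operator acts.

\begin{lem}
\label{lem:select}
For every $0<\eps<1$ there are $\delta>0$, a finite set $E$ of labels, and, for each letter $a$, a space $\QQ_a$ with a rank-one projector $P_a$, such that the following holds. There are channels $\Theta_a$ from $\QQ_a$ to $B_a$ and operators $M_{a,e}\geq0$ on $\QQ_a$, $e\in E$, depending continuously on $\nu\in\XX$, with $P_a+\sum_eM_{a,e}\leq\one$. For $u\in\WW$, define $V_u\equiv P_a$ if $u$ is the single letter $a$, and otherwise
\begin{equation*}
 V_u\equiv\sum_{i<j}\sum_{e\in E}M_{u_i,e}^{(i)}M_{u_j,e}^{(j)}.
\end{equation*}
Then, for all $\nu\in\XX$ and $u\in\WW$:
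\begin{itemize}
\item[(i)] Every state $\rho$ on $\QQ_u$ with $\Tr\rho V_u\geq\|V_u\|-\delta$ satisfies $\|\Theta_u(\rho)-\nu_u\|_1\leq\eps$.
\item[(ii)] There is a state $\rho_u$ with $\Tr\rho_uV_u=\|V_u\|$ such that, for each $e$, at most two positions $i$ have $\Tr\rho_uM_{u_i,e}^{(i)}>0$.
\end{itemize}
\end{lem}

\begin{proof}
\textit{Spaces.} Apply Lemma~\ref{lem:clock} with accuracy $\eps/2$ to every $w\in\WW$ with $|w|\geq2$. Denote the resulting objects by $Q_j^w$, $G_j^w$, $G^w$ and $\ket{\eta^w}$, the last three evaluated at $\nu_w$, and let $\gamma$ be the smallest of the constants.

A \textit{role} is a pair $(w,j)$ with $w$ as above and $1\leq j\leq|w|$. Two roles are \textit{partners} if they have the same word and different indices. The space $\QQ_{w,j}$ of a role consists of $Q^w_j$ and one \textit{link register} $\CC^L$ for each partner, where $L$ is fixed below. Set
\begin{equation*}
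 \QQ_a\equiv\CC\oplus\bigoplus_{(w,j):\,w_j=a}\QQ_{w,j},
\end{equation*}
and let $P_a$ project onto the first summand. The channel $\Theta_a$ measures which summand is occupied. It prepares $\nu_a$ on the first summand, and on any other it traces out everything except the factor $B_{w_j}=B_a$.

\textit{Labels.} Each label $e$ belongs to one pair of partners and specifies a positive operator on each of their two spaces. The operator $M_{a,e}$ is block diagonal. It equals the specified operator on those of the two roles that occur in $\QQ_a$, and vanishes on all other summands. There are two kinds of labels.

The Haar average of $\ketbra\phi^{\otimes2}$ over unit vectors in $\CC^L$ is $(\one+\mathsf F)/(L^2+L)$, where $\mathsf F$ is the swap. By Carath\'eodory's theorem, there are finitely many operators $\Psi_\alpha\geq0$ with
\begin{equation}
 \sum_\alpha\Psi_\alpha\otimes\Psi_\alpha=\frac{\one+\mathsf F}{L},\quad
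 \sum_\alpha\Psi_\alpha\otimes\Psi_\alpha^T=\Phi+\frac{\one}{L}.
 \label{eq:design}
\end{equation}
The second identity is the partial transpose of the first, and $\Phi$ is the maximally entangled state. Put $c_k=1-k/n^3$. For partners $(w,i)$, $(w,j)$ with $i<j$, and each $\alpha$, introduce a \textit{link label}. Its operators are $\sqrt{c_{|w|}}\,\Psi_\alpha$ and $\sqrt{c_{|w|}}\,\Psi_\alpha^T$, acting on the link registers that the two roles hold for each other.

On each $Q_j^w$, fix a POVM whose elements form a basis of the Hermitian operators. (Conjugate any basis of positive operators by the inverse square root of its sum.) Expand $G_j^w$ in the product basis of $Q_1^w\otimes Q_j^w$. The coefficients are real and continuous in $\nu$, hence bounded by some $\kappa$ independent of $w$, $j$ and $\nu$, while all coefficients of $\one$ equal $1$. This gives a finite decomposition
\begin{equation*}
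 \kappa\one-G_j^w=\sum_tX_t\otimes Y_t,\qquad X_t,Y_t\geq0,
\end{equation*}
which is continuous in $\nu$. For each $t$, give the partners $(w,1)$, $(w,j)$ a \textit{test label} with operators $\sqrt\theta X_t$ and $\sqrt\theta Y_t$, where $\theta>0$. We postpone the normalization of the $M_{a,e}$ to the end.

\textit{Blocks of $V_u$.} Let $|u|=k\geq2$ and $h=\binom k2\leq n^2/2$. The operator $V_u$ is block diagonal, with one block for each assignment of summands to the $k$ positions. Each block is a sum of $h$ terms, one per pair of positions. By Eq.~\eqref{eq:design}, the link labels contribute $c_{|w|}(\Phi+\one/L)$ to such a term if the two summands are partners with word $w$. Their contribution has norm at most $2n/L$ if the two summands are the same role, and it vanishes otherwise. The test labels contribute $O(\theta)$ in norm, uniformly in $\nu$. Set $\beta=1/(2n^3)$. We fix $L$ large and $\theta$ small, so that each term has norm at most $c_{|w|}+\beta$ for partners and at most $\beta$ for non-partners.

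Call an assignment \textit{complete} if it consists of the $k$ different roles of a word of length $k$. That word is a rearrangement of $u$ and is non-decreasing, so it equals $u$. The complete assignments are thus obtained from $((u,1),\ldots,(u,k))$ by the permutations that fix $u$. Up to this permutation, their block is
\begin{equation}
 c_k\sum_{i<j}\Bigl(\Phi_{ij}+\frac\one L\Bigr)+\theta\bigl((k-1)\kappa\one-G^u\bigr).
 \label{eq:complete}
\end{equation}
The projectors $\Phi_{ij}$ and the operator $G^u$ all act on different registers. The largest eigenvalue of~\eqref{eq:complete} is therefore
\begin{equation*}
 v\equiv hc_k(1+1/L)+\theta(k-1)\kappa\geq hc_k\geq h-\tfrac12,
\end{equation*}
and~\eqref{eq:complete} is at most $v\one-\theta\gamma(\one-\ketbra{\eta^u}\otimes\one_{\rm links})$.

An assignment that is not complete is of one of two types. If all its pairs are partners, their common word is longer than $k$, and the norm of the block is at most
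\begin{equation*}
 h(c_{k+1}+\beta)=h(c_k-\beta)\leq v-\beta.
\end{equation*}
Otherwise some pair consists of non-partners, and the norm is at most
\begin{equation*}
 h-1+h\beta\leq v-\tfrac12+\tfrac1{4n}\leq v-\beta.
\end{equation*}
Thus $\|V_u\|=v$. With $\mu=\min\{\beta,\theta\gamma\}$, we obtain
\begin{equation}
 V_u\leq\|V_u\|\one-\mu(\one-\Pi_u),
 \label{eq:gap}
\end{equation}
where $\Pi_u$ is the direct sum, over complete assignments, of the permuted projectors $\ketbra{\eta^u}\otimes\one_{\rm links}$. For a single letter $u=a$, Eq.~\eqref{eq:gap} holds with $\Pi_u=P_a$.

\textit{Conclusion.} If $\Tr\rho V_u\geq\|V_u\|-\delta$, then $\Tr\rho\Pi_u\geq1-\delta/\mu$. Take $\delta=\mu\eps^2/16$. By the gentle measurement lemma, $\rho$ is within $2\sqrt{\delta/\mu}=\eps/2$ in trace norm of a state $\rho'$ supported on $\Pi_u$. For $k=1$, we have $\Theta_u(\rho')=\nu_u$. For $k\geq2$, the channel $\Theta_u$ measures the assignment, so $\Theta_u(\rho')$ is a mixture of copies of the $B_u$-marginal of $\ket{\eta^u}$, each rearranged by a permutation fixing $u$. Since $\nu_u$ is invariant under these, $\Theta_u(\rho')$ is within $\eps/2$ of $\nu_u$. This proves (i).

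For (ii), take $\rho_u=P_a$ if $u=a$. Otherwise take $\ketbra{\eta^u}\otimes\bigotimes_{i<j}\Phi_{ij}$ in the block $((u,1),\ldots,(u,k))$. Here the positions have distinct roles, and each label involves only two roles.

Finally, multiply all $M_{a,e}$ by one constant $0<\zeta\leq1$, independent of $\nu$, such that $\sum_eM_{a,e}\leq\one-P_a$. This multiplies $V_u$ by $\zeta^2$ when $k\geq2$. Both claims persist with $\delta$ replaced by $\zeta^2\delta$.
\end{proof}

\section{Universality of the Holevo Barycenter}
\label{sec:main}
We can now solve the realization problem. In the statement, the output factors of $\NN_w$ are reordered so that all copies of $C$ come last.

\begin{thm}
\label{thm:main}
Let $s\geq1$ and $n\geq2$, and let a state $\omega_w$ on $B_w$ be given for every word $w$ of length at most $n$. The family $(\omega_w)$ is admissible if and only if there are a finite-dimensional space $C$ and finite-dimensional channels $\NN_1,\ldots,\NN_s$, where $\NN_a$ has output $B_a\otimes C$, such that
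\begin{equation}
 \Omega(\NN_{w_1}\otimes\cdots\otimes\NN_{w_k})=\omega_w\otimes\pi_C^{\otimes k}
 \label{eq:main}
\end{equation}
for every word $w$ of length $k\leq n$.
\end{thm}

\begin{proof}
Barycenters are admissible by Sec.~\ref{sec:problem}, and (A1) and (A2) pass from the states~\eqref{eq:main} to the $\omega_w$. Conversely, let $(\omega_w)$ be admissible. By (A1), it suffices to obtain Eq.~\eqref{eq:main} for words in $\WW$. We may replace $B_a$ by $\supp\omega_a$, since barycenters are preserved by isometric embeddings of the output. By (A2), there is then $0<\eps<1$ with
\begin{equation}
 \omega_u\geq2\eps\one\qquad\text{for all }u\in\WW.
 \label{eq:interior}
\end{equation}

\textit{The channels.} Apply Lemma~\ref{lem:select} with this $\eps$. Then take a large integer $K$, and take from Lemma~\ref{lem:reward} a different channel $\TT_e$ for each $e\in E$, with input space $S_e$ and output $C=\CC^d$. Put $p=K^{-1/4}$. Choose a state $\tau$ on $C$ with $D(\tau\rr\pi)=\sqrt K$, which is possible because $\sqrt K\leq\log d$. Let $\TT_0$ and $\TT_*$ be the channels with trivial input that prepare $\pi$ and $\tau$, where $0$ and $*$ are two symbols outside $E$.

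For $\nu\in\XX$, the channel $\NN_a^\nu$ has input $\QQ_a\otimes\bigotimes_{e\in E}S_e\otimes Z$, where $Z$ has a basis indexed by $\mathbb Z_d^2$. It acts in three steps.
\begin{enumerate}
\item With probability $1-p$, it maps $\QQ_a$ to $B_a$ by $\Theta_a$ and sets $y=0$. With probability $p$, it prepares $\pi$ on $B_a$ and measures $\QQ_a$. The outcome is $y=e$ for the POVM element $M_{a,e}$, $y=*$ for $P_a$, and $y=0$ for the remainder.
\item It produces $C$ by applying $\TT_y$, to the register $S_y$ if $y\in E$.
\item It measures $Z$ and conjugates $C$ by the corresponding Weyl unitary, as in Ref.~\cite{Shor04}.
\end{enumerate}
Everything except $B_a\otimes C$ is discarded. The input and output spaces do not depend on $\nu$, and $\NN_a^\nu$ is continuous in $\nu$.

Fix $u\in\WW$ of length $k$. Shifting the registers $Z$ conjugates the output of $\NN_u^\nu$ by Weyl unitaries on the copies of $C$. Enlarge an optimal ensemble by including all shifts of its signals with uniform weights. This preserves the mean output entropy and twirls the average output, which cannot lower its entropy. The new ensemble is thus optimal, and by uniqueness
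\begin{equation}
 \Omega(\NN_u^\nu)=f_u(\nu)\otimes\pi_C^{\otimes k}
 \label{eq:form}
\end{equation}
for some state $f_u(\nu)$ on $B_u$. We now show that $f_u(\nu)$ is close to $\nu_u$.

\textit{Upper bound on the reward.} For an input $\rho$, let
\begin{equation*}
 F(\rho)\equiv D\bigl(\Tr_{B_u}\NN_u^\nu(\rho)\rr\pi_C^{\otimes k}\bigr).
\end{equation*}
Set $r=p\sqrt K=K^{1/4}$ if $k=1$, and $r=p^2R\geq\sqrt K/2$ if $k\geq2$. In what follows, $o(1)$ refers to $K\to\infty$ and is uniform in $\nu$ and in the input. The objects of Lemma~\ref{lem:select}, including $E$ and $\delta$, do not depend on $K$.

Given the outcomes $y=(y_1,\ldots,y_k)$ and the Weyl labels, the state of $C^{\otimes k}$ is unitarily equivalent to an output of $\TT_y\equiv\bigotimes_i\TT_{y_i}$. By convexity,
\begin{equation*}
 F(\rho)\leq\sum_y\Pr(y)\,\Delta(\TT_y).
\end{equation*}
A factor $\TT_*$ adds exactly $\sqrt K$ to $\Delta(\TT_y)$, and a factor $\TT_0$ adds nothing. For $k=1$, this gives $F(\rho)\leq r\Tr\rho V_u+70$.

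For $k\geq2$, call a position \textit{active} if $y_i\in E$. If there are at most two active positions, they contribute at most $140$, unless there are two with equal labels, in which case they contribute at most $R+1$. The latter event has probability at most $p^2\Tr\rho V_u$. Three or more active positions occur with probability at most $k^3p^3$ and contribute at most $k\log d$. Hence
\begin{equation*}
 F(\rho)\leq r\Tr\rho V_u+140+kp\sqrt K+k^4p^3\log d.
\end{equation*}
Here $p\sqrt K=K^{1/4}$ and $p^3\log d=K^{1/4}\log(4K)$, both of which are $o(\sqrt K)$. For every $k\leq n$, therefore,
\begin{equation}
 F(\rho)\leq r\bigl(\Tr\rho V_u+o(1)\bigr).
 \label{eq:upper}
\end{equation}

\textit{Lower bound on the capacity.} Prepare $\QQ_u$ in the state $\rho_u$ of Lemma~\ref{lem:select}(ii). Each label $e$ can then occur at no more than two positions. Whenever there are two, prepare their registers $S_e$ in a state attaining $\Delta(\TT_e\otimes\TT_e)$. Different labels use different registers, so these choices are compatible. Put all remaining registers, including the copies of $Z$, in basis states, and call the tensor product of all these states $\hat\rho$.

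Let $\sigma_y$ be the state of $C^{\otimes k}$ conditioned on $y$. The entropy of a mixture exceeds the mean entropy by at most the entropy of the weights, so
\begin{equation*}
 F(\hat\rho)\geq\sum_y\Pr(y)D(\sigma_y\rr\pi)-k\log(|E|+2).
\end{equation*}
For $k=1$, the sum equals $p\sqrt K=r\|V_u\|$. For $k\geq2$, consider the event that exactly two uses perform the measurement in step~1 and that they obtain the same label in $E$. It has probability $p^2(1-p)^{k-2}\|V_u\|$, and on it $D(\sigma_y\rr\pi)\geq R$.

Now vary the basis states of the registers $Z$ uniformly and discard $B_u$. The resulting ensemble on $C^{\otimes k}$ has maximally mixed average and Holevo information $F(\hat\rho)$. Since $\|V_u\|\leq n^2$, it follows that
\begin{equation}
 \chi(\NN_u^\nu)\geq F(\hat\rho)\geq r\bigl(\|V_u\|-o(1)\bigr).
 \label{eq:lower}
\end{equation}

\textit{Locating the barycenter.} Let $\{p_i,\rho_i\}$ be an optimal ensemble, with average $\bar\rho$. Equation~\eqref{eq:donald} with $\sigma=\pi$ and the Araki--Lieb inequality give
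\begin{align*}
 \chi(\NN_u^\nu)&\leq\sum_ip_iD\bigl(\NN_u^\nu(\rho_i)\rr\pi\bigr)\\
 &\leq\sum_ip_iF(\rho_i)+2\log\dim B_u.
\end{align*}
As $r\to\infty$, Eqs.~\eqref{eq:upper} and~\eqref{eq:lower} imply $\Tr\bar\rho V_u\geq\|V_u\|-o(1)$. Fix $K$ so large that this error is at most $\delta$ for all $u$ and $\nu$, and that $2np\leq\eps$.

By Lemma~\ref{lem:select}(i), the marginal $\bar\rho_\QQ$ on $\QQ_u$ satisfies $\|\Theta_u(\bar\rho_\QQ)-\nu_u\|_1\leq\eps$. By step~1, the $B_u$-marginal $f_u(\nu)$ of $\NN_u^\nu(\bar\rho)$ is a mixture containing $\Theta_u(\bar\rho_\QQ)$ with weight $(1-p)^k\geq1-np$. Consequently,
\begin{equation}
 \|f_u(\nu)-\nu_u\|_1\leq2\eps\quad\text{for all }\nu\in\XX,\ u\in\WW.
 \label{eq:close}
\end{equation}

\textit{Removing the error.} By the symmetry and continuity of barycenters shown in Sec.~\ref{sec:problem}, $f=(f_u)_{u\in\WW}$ is a continuous map from $\XX$ to itself. Consider the continuous map
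\begin{equation*}
 \nu\longmapsto\bigl(\omega_u+\nu_u-f_u(\nu)\bigr)_{u\in\WW}.
\end{equation*}
Each component is Hermitian, has unit trace and has the required symmetry. It is positive semidefinite by Eqs.~\eqref{eq:interior} and~\eqref{eq:close}. The map therefore sends the compact convex set $\XX$ into itself, and Brouwer's theorem provides a fixed point $\nu$. At this point $f_u(\nu)=\omega_u$ for all $u\in\WW$. By Eq.~\eqref{eq:form}, the channels $\NN_a^\nu$ satisfy Eq.~\eqref{eq:main}.
\end{proof}

Both the ancilla and the finiteness of $n$ are needed. Suppose that $\Omega(\NN^{\otimes k})=\omega_k\otimes\pi_C^{\otimes k}$ for $k\leq n$. Since $\Omega(\NN)^{\otimes k}$ is an output of $\NN^{\otimes k}$, Eq.~\eqref{eq:radius} gives
\begin{equation*}
 D(\omega_1^{\otimes k}\rr\omega_k)\leq k\log(\dim B\,\dim C).
\end{equation*}
Take $B=\CC^2$, $\omega_1=\pi$ and $\omega_k=\operatorname{diag}(x_k,1-x_k)^{\otimes k}$ for $k\geq2$, with $0<x_k<1$. This family is admissible, and the inequality forces $\dim C\geq1/(4\sqrt{x_k})$. Hence $\dim C$ cannot be bounded in terms of $n$ and $\dim B$, even for $n=2$. Moreover, if $x_k\to0$, no finite-dimensional channel realizes the whole infinite sequence.

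\section{Entropy and Entanglement of the Barycenter}
\label{sec:cons}
Reference~\cite{CMRW26} shows that $H(\Omega(\NN\otimes\NN))-2H(\Omega(\NN))$ can have either sign. Theorem~\ref{thm:main} lets us choose its value, simultaneously at finitely many block lengths, and it also produces entangled barycenters.

\begin{thm}
\label{thm:cons}
Let $n\geq2$.
\begin{itemize}
\item[(a)] For any real numbers $t_2,\ldots,t_n$, there is a channel $\NN$ such that, for $2\leq k\leq n$,
\begin{equation*}
 H\bigl(\Omega(\NN^{\otimes k})\bigr)-kH\bigl(\Omega(\NN)\bigr)=t_k.
\end{equation*}
\item[(b)] For every $0<\eps<1$, there is a channel $\NN$ such that $\Omega(\NN^{\otimes k})$ is maximally mixed for all $k<n$, while
\begin{equation*}
 \tfrac12\bigl\|\Omega(\NN^{\otimes n})-\sigma\bigr\|_1\geq1-\eps
\end{equation*}
for every mixture $\sigma$ of states that are each separable across some bipartition of the $n$ outputs. This includes $\sigma=\Omega(\NN)^{\otimes n}$.
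\item[(c)] There is a channel $\mathcal M$ such that, for every $k\geq2$, the state $\Omega(\mathcal M^{\otimes k})$ is entangled across every bipartition of the $k$ outputs.
\end{itemize}
\end{thm}

\begin{proof}
We use Theorem~\ref{thm:main} with $s=1$ and $B=\CC^b$.

For (a), set $t_1=0$ and choose $b$ with $\frac12\log b>\max_k|t_k|$. Take full-rank states $\sigma_k$ on $B$ of entropy $\frac12\log b+t_k/k$. The family $\omega_k=\sigma_k^{\otimes k}$ is admissible and gives the stated differences, since the entropy of the ancillas cancels.

For (b), choose $b\geq2/\eps$ and let $\ket\Gamma=b^{-1/2}\sum_{i=1}^b\ket i^{\otimes n}$. Take $\omega_k=\pi$ for $k<n$, and
\begin{equation*}
 \omega_n=(1-\eps/2)\ketbra\Gamma+(\eps/2)\,\pi.
\end{equation*}
Across any bipartition, the squared Schmidt coefficients of $\ket\Gamma$ equal $1/b$. The projector $\ketbra\Gamma\otimes\one_C^{\otimes n}$ thus has expectation at most $1/b\leq\eps/2$ in $\sigma$. Its expectation in $\Omega(\NN^{\otimes n})$ is at least $1-\eps/2$.

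For (c), let $\NN$ be a channel from (b) with $n=2$, so that $\Omega(\NN\otimes\NN)$ is entangled. Let $\mathcal M$ be its direct sum with the trivial one-dimensional channel, a device used for capacities in Ref.~\cite{Das26}. Then $\mathcal M^{\otimes k}$ is the direct sum of the channels $\NN^{\otimes I}$ over subsets $I$ of the positions. The barycenter of a direct sum is the direct sum of the barycenters of its components, with the positive weights proportional to $2^\chi$~\cite{FW07,CMRW26}. Given a bipartition, let $I$ contain one position from each side. Local projections onto the corresponding block turn $\Omega(\mathcal M^{\otimes k})$ into $\Omega(\NN\otimes\NN)$ with positive probability. This is impossible for a separable state.
\end{proof}

\section{Discussion}
\label{sec:discussion}
Up to a maximally mixed ancilla, finitely many Holevo barycenters obey no relations beyond symmetry and support. Consider any proposed dimension-independent relation among them that is unaffected by such an ancilla, for example a bound on an entropy difference, a distance or an entanglement measure, or a majorization order between $\Omega(\NN^{\otimes k})$ and $\Omega(\NN)^{\otimes k}$. By Theorem~\ref{thm:main}, it holds for all channels exactly when it holds for all admissible families of states. Theorem~\ref{thm:cons}(b) shows, in particular, that multiplicativity at all block lengths cannot be certified by checking it up to a fixed, channel-independent length.

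The proof is an existence argument. It uses random matrices and a fixed point, and we have not estimated the dimensions of the channels. It remains open how large the ancilla must be as a function of $n$ and the smallest nonzero eigenvalue of the target states, which families occur at a fixed output dimension, and how small a channel with an entangled two-use barycenter can be. For infinite sequences, the bound at the end of Sec.~\ref{sec:main} and the asymptotic results of Ref.~\cite{Das26} give further restrictions, and we do not know a characterization.

\end{document}
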